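# Partial Abstention with Label-Specific Costs: Tractable for Rank Loss and Jaccard, NP-Hard for the F-measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilabel classifier that may abstain has to choose which labels to leave open. Efficient optimal rules for non-decomposable losses are known when the labels are independent and the penalty only counts abstentions. We ask what happens when each label has its own abstention cost. For the rank loss, optimal selections of consecutive sizes need no longer be nested. We show that they interlace, and that each is obtained from its predecessor by one minimum cut. For a four-parameter family of confusion-matrix losses, we prove a complete dichotomy. In particular, optimal prediction takes polynomial time for the Jaccard measure but is NP-hard for the F-measure, even with independent labels. Our algorithms remain exact for a broad class of dependent labels, and all hard cases in the family admit an additive approximation scheme.

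## 1 Introduction

The reject option goes back at least to Chow (1970): a classifier withholds its answer when the expected cost of an error exceeds the cost of abstaining. In multilabel classification (MLC), this choice can be made for each label. Nguyen and Hüllermeier (2020) formalize such *partial abstention* by evaluating a loss on the predicted labels and adding a penalty for the others. Assuming independent labels, they find optimal predictions on $m$ labels in time $O(m\log m)$ for the rank loss and $O(m^3)$ for the F-measure.

Their framework allows the penalty to depend on which labels are left open, but their algorithms require it to depend only on how many. This is restrictive. One open diagnosis may be settled by a blood test while another needs a biopsy. Once costs differ, it no longer suffices to predict on the most and least probable labels, and a rule based on sorting has no obvious replacement.

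This paper asks for which losses optimal abstention stays tractable under label-specific costs. We obtain three results.

- **Rank loss.** An optimal partial ranking can be found in time $O(m^2\log m)$ for independent labels. Time $O(m^4)$ suffices for dependent labels that satisfy a sign condition on their pairwise marginals.
- **Confusion-matrix losses.** Consider a loss that divides a weighted count of errors by a weighted count of all predictions. The problem is polynomial if a false positive weighs at least as much as a true positive, and a false negative at least as much as a true negative. Otherwise it is NP-hard, already for independent labels. This separates the Jaccard measure $J$ from the F-measure, although $F=2J/(1+J)$.
- **Approximation.** Each hard loss in this family admits a polynomial-time additive approximation scheme. For the dependent distributions considered here, there is no fully polynomial scheme unless P = NP.

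Section 2 fixes the setting. Sections 3–5 treat the rank loss, the Jaccard measure and the F-measure. Section 6 discusses earlier work, and Section 7 concludes. Complete proofs are in the supplementary material.

## 2 MLC with Label-Specific Abstention Costs

### 2.1 Risk Minimization

We identify the labels with $[m]=\{1,\dots,m\}$ and fix a query instance, on which all probabilities are conditioned. Its labeling is a random vector $Y\in\{0,1\}^m$, where $Y_i=1$ means that label $i$ is relevant. Labels are numbered so that the marginals $p_i=\Pr(Y_i=1)$ satisfy $p_1\ge\dots\ge p_m$.

A partial prediction selects a set $K\subseteq[m]$, outputs a ranking or labeling $\hat y_K$ of $K$, and abstains on $A=[m]\setminus K$. Its risk is

$$\mathbf E\,\ell(Y_K,\hat y_K)+f(A). \tag{1}$$

We study penalties of the form

$$f(A)=\sum_{i\in A}c_i+g(|A|). \tag{2}$$

Here $c_i\ge0$ is the cost of abstaining on label $i$, and $g$ is an arbitrary non-negative table. We allow $g$ to be infinite on some, but not all, arguments, so that (2) also covers a hard limit on the number of abstentions. The counting penalties of Nguyen and Hüllermeier (2020) are the case $c_i=0$.

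### 2.2 Label Distributions

We call the distribution of $Y$ an *ordered mixture* if

$$\Pr(Y=y)=\sum_{z=1}^H\rho_z\prod_{i=1}^m p_{zi}^{\,y_i}(1-p_{zi})^{1-y_i},\qquad p_{z1}\ge\dots\ge p_{zm}\ \text{ for all }z, \tag{3}$$

where $\rho$ is a probability vector. Thus the labels are independent given a latent state $z$, which may change their probabilities in any way that preserves their order.

Label independence is the case $H=1$. Other examples are Rasch models with finitely many latent values, where $p_{zi}=1/(1+e^{-\theta_z-\mu_i})$, and comonotone labels, where $Y_1\ge\dots\ge Y_m$ almost surely.

The input consists of the numbers in (2) and (3), given as rationals in binary. Explicit running times count arithmetic operations.

## 3 The Case of Rank Loss

The rank loss counts the pairs in which an irrelevant label precedes a relevant one. For every distribution, it is optimal to rank a given set by decreasing marginals (Dembczyński et al. 2012). Apart from $g$, the risk of selecting $K$ is therefore

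$$R(K)=\sum_{i,j\in K,\ i<j}\mathbf E\big[(1-Y_i)Y_j\big]+\sum_{i\notin K}c_i .$$

An *optimal $d$-selection* minimizes $R$ among sets of size $d$, and $R_d$ denotes its value. It suffices to find one for each $d$ and then minimize $R_d+g(m-d)$.

For independent labels and equal costs, Nguyen and Hüllermeier (2020) show that optimal selections can be taken to be *boundary sets*, consisting of an initial and a final segment of $[m]$. They also show that these sets can be grown one label at a time. Both of their assumptions matter.

**Remark 1.** *With independent labels and unequal costs, the unique optimal selections of two consecutive sizes can be disjoint. With equal costs and an ordered mixture of two components, it can happen that no boundary set is optimal.*

To find the structure that remains, we count selected labels in intervals. For $0\le s<t\le m$, put

$$h_K(t)=|K\cap[t]|,\qquad n_{st}(K)=h_K(t)-h_K(s),$$

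with $h_K(0)=0$. Set $Y_0=1$ and $Y_{m+1}=0$, and define

$$\kappa_{st}=\mathbf E\big[(Y_s-Y_{s+1})(Y_t-Y_{t+1})\big]\qquad(0\le s,\ \ s+2\le t\le m).$$

**Lemma 1.** *For every distribution,*

$$R(K)=\sum_{s+2\le t}\kappa_{st}\binom{n_{st}(K)}2+\sum_{i\notin K}c_i . \tag{4}$$

*For an ordered mixture, all $\kappa_{st}$ are non-negative and can be computed in time $O(Hm^2)$.*

A set $K'=\{k'_1<\dots<k'_{d+1}\}$ *interlaces* $K=\{k_1<\dots<k_d\}$ if

$$k'_1\le k_1\le k'_2\le\dots\le k_d\le k'_{d+1}.$$

Equivalently, $h_{K'}-h_K$ takes only the values $0$ and $1$. Reading the labels in order, one passes from $K$ to $K'$ by alternately adding and dropping labels, beginning and ending with an addition.

**Lemma 2.** *Suppose that all $\kappa_{st}\ge0$. Then every optimal $d$-selection with $d<m$ is interlaced by an optimal $(d+1)$-selection. Moreover, the sequence $R_0,\dots,R_m$ is convex.*

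We can therefore start from the empty set and repeatedly move to the best interlacing set. There may be exponentially many candidates, but the best one is given by a minimum cut in a network with $m+1$ nodes.

**Proposition 1.** *Suppose that all $\kappa_{st}\ge0$, as holds for every ordered mixture. Given these numbers and a penalty (2), a risk-minimizing partial ranking can be found in time $O(m^4)$. For independent labels, time $O(m^2\log m)$ suffices.*

The first statement uses only pairwise marginals, from which its hypothesis can also be checked. Some restriction on the penalty is necessary.

**Remark 2.** *For the rank loss with a general monotone submodular penalty $f$, minimizing (1) is NP-hard, even for independent labels with all $p_i=1/2$.*

## 4 The Case of the Jaccard Measure

A partial labeling is a pair of disjoint sets: $P$ is predicted relevant and $N$ irrelevant. Let TP, FP, TN and FN count the true and false positives and negatives on $P\cup N$. For fixed rationals $\alpha,\beta>0$ and $\tau,\nu\ge0$, consider the loss

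$$\ell=\frac{\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}}{\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}+\tau\,\mathrm{TP}+\nu\,\mathrm{TN}}, \tag{5}$$

with $\ell=0$ when there is no error. Table 1 lists familiar members of this family. A similarity measure is identified with the loss obtained by subtracting it from one.

| Measure | $(\alpha,\beta,\tau,\nu)$ | Risk minimization under (2) |
|---|---|---|
| Subset 0/1 | $(1,1,0,0)$ | polynomial |
| Normalized Hamming | $(1,1,1,1)$ | polynomial |
| Rogers–Tanimoto | $(2,2,1,1)$ | polynomial |
| Jaccard | $(1,1,1,0)$ | polynomial |
| F-measure | $(1,1,2,0)$ | NP-hard |
| Weighted F-measures | $(1,\beta,1+\beta,0)$ | NP-hard |
| Tversky | $(\alpha,\beta,1,0)$ | polynomial if $\alpha\ge1$, otherwise NP-hard |

*Table 1: Consequences of Propositions 2 and 3.*

More generally, write $a=|P|$ and $b=|N|$, and consider any loss $\varphi_{a,b}(v,w)$, where $v=\mathrm{FP}\le a$ and $w=\mathrm{FN}\le b$. We call it *monotone* if it is non-decreasing in $v$ and $w$. All losses (5) are monotone. We say that it has *diminishing increments* if the second differences $\Delta_v^2\varphi_{a,b}$, $\Delta_w^2\varphi_{a,b}$ and $\Delta_v\Delta_w\varphi_{a,b}$ are non-positive wherever they are defined.

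**Lemma 3.** *For a monotone loss and an ordered mixture, some risk-minimizer satisfies $P\subseteq[s]$ and $N\subseteq[m]\setminus[s]$ for some $s\in\{0,\dots,m\}$.*

Fix $s$, $a$ and $b$. The remaining candidates are not closed under union and intersection, because their sizes are fixed. They do form a lattice in a different way. Describe a candidate by the vector $k=(k_1,\dots,k_{a+b})$ with

$$\begin{aligned}P&=\{k_1,\dots,k_a\},&&1\le k_1<\dots<k_a\le s,\\ N&=\{m+1-k_{a+1},\dots,m+1-k_{a+b}\},&&1\le k_{a+1}<\dots<k_{a+b}\le m-s.\end{aligned} \tag{6}$$

These vectors are closed under the componentwise minimum $\wedge$ and maximum $\vee$. Let $\mathcal R(k)$ be the risk of the prediction described by $k$.

**Lemma 4.** *For a loss with diminishing increments and an ordered mixture,*

$$\mathcal R(k\wedge k')+\mathcal R(k\vee k')\le\mathcal R(k)+\mathcal R(k').$$

Risk minimization thus reduces to $O(m^3)$ submodular minimization problems, one for each triple $(s,a,b)$.

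**Proposition 2.** *Let the loss be monotone, have diminishing increments, and be computable in polynomial time. For ordered mixtures and penalties (2), a risk-minimizer can be found in polynomial time. This applies to every loss (5) with $\alpha\ge\tau$ and $\beta\ge\nu$.*

## 5 The Case of the F-measure

For the F-measure, turning a true positive into a false positive shrinks the denominator in (5). As a result, the loss is strictly convex in the number of false positives. Label-specific costs can cancel the linear part of the risk, so that this curvature alone decides between predictions.

**Proposition 3.** *Fix a loss (5) with $\alpha<\tau$ or $\beta<\nu$, and let $g=0$.*

1. *Finding a risk-minimizer is NP-hard, even for independent labels.*
2. *For ordered mixtures, no algorithm finds a prediction within an additive $\varepsilon$ of the minimal risk in time polynomial in the input length and $1/\varepsilon$, unless P = NP.*

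The hardness needs no budget and no nonlinear penalty. It holds when every abstention simply pays its own non-negative price. Together with Proposition 2, it classifies the whole family.

**Corollary 1.** *Assume P ≠ NP. For a loss (5), risk minimization with label-specific costs is polynomial if and only if*

$$\alpha\ge\tau\quad\text{and}\quad\beta\ge\nu .$$

*The criterion is the same for independent labels and for ordered mixtures, and the same for $g=0$ and for arbitrary $g$.*

Any fixed accuracy can still be reached in polynomial time.

**Proposition 4.** *Fix any loss (5). For ordered mixtures, penalties (2) and $0<\varepsilon\le1$, a prediction within an additive $\varepsilon$ of the minimal risk can be found in time $m^{O(1/\varepsilon)}$ times a polynomial in the input length.*

## 6 Related Work

The closest work is that of Nguyen and Hüllermeier (2020) and its journal version (2021), which develops Bayes-optimal partial prediction under independence for further losses. Pillai, Fumera and Roli (2013) tune rejection thresholds for the F-measure under a bound on annotation effort. Carranza Alarcón and Destercke (2022) derive partial predictions from sets of probabilities. We know of no earlier analysis of the complexity of label-specific abstention costs for the losses studied here. Lemma 3 is the familiar thresholding argument for the F-measure (Lewis 1995). The ordering assumption in (3) is known in psychometrics as invariant item ordering (Sijtsma and Junker 1996).

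Without abstention, and for an arbitrary distribution given by a list of labelings, the F-measure can be maximized in polynomial time (Dembczyński et al. 2011). The corresponding Jaccard problem is NP-hard (Chierichetti et al. 2010). Corollary 1 reverses these roles. Yu and Blaschko (2020) observed that the Jaccard loss is submodular in the set of errors, and used this to construct convex surrogates. Lemma 4 transfers that property to the choice of labels on which to predict.

Under independence, $R(K)$ is a *half-product*, a type of quadratic function whose minimization is NP-hard in general (Badics and Boros 1998). Lemma 1 places our instances among the multimodular functions of Hajek (1985), which become L-convex in cumulative coordinates (Murota 2005). The exchange argument behind Lemma 2 is standard in discrete convex analysis (Murota 2003), and the cut construction is that of Picard and Ratliff (1975). Eppstein and Lueker (2002) earlier proved NP-hardness for a related problem of selecting independent random variables. Our reduction uses the usual encoding of Subset Sum by a squared deviation. Its main additional step is to force the number of predicted labels without a cardinality constraint.

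## 7 Conclusion

Label-specific costs separate losses that behave alike under counting penalties. The rank loss and the Jaccard measure remain exactly solvable, even for ordered mixtures, whereas the F-measure becomes NP-hard for independent labels. For the rank loss, interlacing takes over the role of nestedness.

Our results are theoretical, and we have not evaluated the algorithms empirically. The reduction for independent labels uses exponentially fine numerical differences. Whether that case admits a fully polynomial approximation scheme remains open.

# Supplementary Material

## A Proof of Remark 1

Take independent labels with $p=(3/4,1/2,1/4)$ and $c=(4,5,4)/32$. The singletons $\{1\},\{2\},\{3\}$ have risks $9/32,\ 8/32,\ 9/32$. The pairs $\{1,2\},\{1,3\},\{2,3\}$ have risks $8/32,\ 7/32,\ 8/32$. The unique optimal selections are thus $\{2\}$ and $\{1,3\}$.

For the second claim, mix the components $(\frac12,\frac12,0,0,0)$ and $(1,1,1,\frac12,\frac12)$ with equal weights. The pairs $\{1,2\}$ and $\{4,5\}$ each have expected rank loss $1/8$, and every other pair has expected loss zero. Hence $\{1,3,5\}$ incurs no rank loss. Every boundary set of size three contains $\{1,2\}$ or $\{4,5\}$. ∎

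## B Proof of Lemma 1

By telescoping,

$$1-Y_i=\sum_{s=0}^{i-1}(Y_s-Y_{s+1}),\qquad Y_j=\sum_{t=j}^{m}(Y_t-Y_{t+1}).$$

For $i<j$, this gives $\mathbf E[(1-Y_i)Y_j]=\sum_{s<i,\ t\ge j}\kappa_{st}$. When we sum over pairs in $K$, the coefficient $\kappa_{st}$ appears once for each pair in $K\cap\{s+1,\dots,t\}$. This proves (4).

If $s+2\le t$, the indices $s,s+1,t,t+1$ are distinct. With $p_{z0}=1$ and $p_{z,m+1}=0$, conditional independence yields

$$\kappa_{st}=\sum_z\rho_z\,(p_{zs}-p_{z,s+1})(p_{zt}-p_{z,t+1})\ge0 .$$

Each such sum takes $O(H)$ operations. ∎

## C Proof of Lemma 2

Let $K$ and $K'$ have sizes $d<d'$. For $0\le t\le m$, define

$$e_t=h_{K'}(t)-h_K(t),\qquad u_t=\min\{1,\max\{0,e_t\}\},\qquad u'_t=e_t-u_t .$$

Both $u_t$ and $u'_t$ are non-decreasing functions of $e_t$. Hence, for $s<t$, the differences $x=u_t-u_s$ and $x'=u'_t-u'_s$ satisfy

$$xx'\ge0,\qquad x+x'=n_{st}(K')-n_{st}(K).$$

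Writing $n=n_{st}(K)$, we see that $n+x$ and $n+x'$ lie between $n_{st}(K)$ and $n_{st}(K')$. For $t=s+1$, they therefore belong to $\{0,1\}$. Since $u_0=u'_0=0$ and $u_m=1$, there are sets $K^+$ and $K^-$ of sizes $d+1$ and $d'-1$ with

$$h_{K^+}=h_K+u,\qquad h_{K^-}=h_K+u'.$$

By construction, $K^+$ interlaces $K$.

The cost term in (4) is affine in $h_K$. For the other terms, we have

$$\binom{n+x}2+\binom{n+x'}2=\binom n2+\binom{n+x+x'}2-xx'.$$

As $\kappa_{st}\ge0$ and $xx'\ge0$, it follows that

$$R(K^+)+R(K^-)\le R(K)+R(K').$$

Now let $K$ and $K'$ be optimal for their sizes. If $d'=d+1$, then $R(K^-)\ge R(K)$. Thus $R(K^+)\le R(K')$, and $K^+$ is optimal. If $d'=d+2$, both new sets have size $d+1$, so $2R_{d+1}\le R_d+R_{d+2}$. ∎

## D Proof of Proposition 1

By Lemma 2, it suffices to solve the following problem $m$ times: given $K\ne[m]$, find a best set interlacing $K$.

The interlacing sets $K_u$ have counting functions $h_K+u$, where $u\in\{0,1\}^{m+1}$ satisfies

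$$u_0=0,\quad u_m=1,\qquad u_i\le u_{i-1}\ \ (i\in K),\qquad u_i\ge u_{i-1}\ \ (i\in[m]\setminus K). \tag{7}$$

By (4), the change in risk $Q(u)=R(K_u)-R(K)$ equals

$$Q(u)=\sum_{s+2\le t}\kappa_{st}\big[n_{st}(K)(u_t-u_s)+u_s(1-u_t)\big]-\sum_{i=1}^m c_i(u_i-u_{i-1}). \tag{8}$$

**General case.** Take nodes $0,\dots,m$, with source $m$ and sink $0$, and let $u$ indicate the source side of a cut.

- A term $\kappa_{st}u_s(1-u_t)$ becomes an arc $s\to t$ of capacity $\kappa_{st}$.
- A constraint $u_s\le u_t$ becomes an arc $s\to t$ of infinite capacity.
- A linear term $\omega u_s$ becomes an arc $s\to0$ of capacity $\omega$ if $\omega\ge0$, and an arc $m\to s$ of capacity $-\omega$ otherwise.

The finite cuts are the solutions of (7), and their capacities equal $Q(u)$ up to a constant. A minimum cut is found in time $O(m^3)$, which gives $O(m^4)$ in total.

**Independent labels.** Put $p_0=1$, $p_{m+1}=0$ and $\delta_s=p_s-p_{s+1}\ge0$, so that $\kappa_{st}=\delta_s\delta_t$. For $t=s+1$, the bracket in (8) vanishes under (7). We may therefore sum over all $s<t$ with weights $\delta_s\delta_t$. Using $u_s^2=u_s$ and $\sum_t\delta_t=1$, we obtain

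$$Q(u)=\omega\cdot u-\tfrac12(\delta\cdot u)^2,$$

where, with $c_0=c_{m+1}=0$,

$$\omega_s=\delta_s\Big(h_K(s)-\sum_t\delta_th_K(t)+p_{s+1}+\frac{\delta_s}2\Big)-c_s+c_{s+1}.$$

Let $\Phi(x)$ be the minimum of $(\omega-x\delta)\cdot u$ subject to (7). Since $-y^2/2=\min_x(x^2/2-xy)$,

$$\min_uQ(u)=\min_x\big(\Phi(x)+x^2/2\big).$$

Any $u$ attaining $\Phi$ at a minimizing $x$ also minimizes $Q$.

The solutions of (7) are closed under $\wedge$ and $\vee$. Suppose that $u$ is optimal at $x$ and $u'$ at $x'\ge x$. Then $u\vee u'$ is optimal at $x'$, because

$$(\omega-x'\delta)\cdot\big((u\vee u')-u'\big)\le(\omega-x\delta)\cdot\big(u-(u\wedge u')\big)\le0 .$$

So the largest minimizer grows with $x$, and the piecewise linear function $\Phi$ has $O(m)$ pieces.

The same argument applies to the subproblem on any interval of indices with its first and last variable fixed. Its value function is either infinite or has a number of pieces linear in the length of the interval. The constraints (7) link only neighbouring variables. Hence the functions for an interval follow from those for its two halves by a constant number of sums and minima, in linear time.

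Divide and conquer now computes $\Phi$ in time $O(m\log m)$. We minimize $\Phi(x)+x^2/2$ piece by piece, and recover $u$ by dynamic programming along the indices, both in time $O(m)$. All $m$ steps together take time $O(m^2\log m)$. ∎

## E Proof of Remark 2

We reduce from the problem of finding a $k$-clique in a graph with $n$ vertices and $m>\binom k2$ edges. The labels are the edges. Let $d^*=m-\binom k2$, let $v(A)$ count the endpoints of the edges in $A$, and put

$$f(A)=\frac{2d^*-1}8\,|A|+\frac{v(A)}{9n}.$$

This penalty is monotone and submodular. A selection of size $d$ has expected rank loss $d(d-1)/8$. Up to a constant, its risk is therefore

$$\frac{(d-d^*)^2}8+\frac{v(A)}{9n}.$$

A risk-minimizer thus abstains on $\binom k2$ edges with as few endpoints as possible. This number of endpoints is $k$ exactly when the graph has a $k$-clique. ∎

## F Proofs of Lemmas 3 and 4

For fixed $a$ and $b$, define

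$$G(e)=\mathbf E\,\varphi_{a,b}(B_1+\dots+B_a,\ B_{a+1}+\dots+B_{a+b}),$$

where the $B_r$ are independent Bernoulli variables with means $e_r$. The function $G$ is affine in each coordinate. Its partial derivatives in distinct coordinates are expectations of the corresponding differences of $\varphi_{a,b}$.

In component $z$, the expected loss is $G$ evaluated at the error probabilities. These are $1-p_{zi}$ for $i\in P$ and $p_{zi}$ for $i\in N$.

**Lemma 3.** For a monotone loss, $G$ is non-decreasing. If $i\in N$, $j\in P$ and $i<j$, exchange the two predictions. The penalty is unchanged, and neither error probability increases in any component. Each exchange lowers the sum of the indices in $P$, so the process ends with a prediction of the required form. ∎

**Lemma 4.** With diminishing increments, all mixed second derivatives of $G$ are non-positive. A smooth function on a box with this property satisfies $G(e\wedge e')+G(e\vee e')\le G(e)+G(e')$ (Topkis 1978).

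In component $z$, the vector $k$ in (6) has error probabilities

$$e_r(k)=\begin{cases}1-p_{z,k_r}&r\le a,\\ p_{z,\,m+1-k_r}&r>a.\end{cases}$$

By (3), each is a non-decreasing function of $k_r$ alone. Hence $e(k\wedge k')=e(k)\wedge e(k')$, and likewise for $\vee$. The claimed inequality thus holds for the expected loss in each component, and so for the mixture.

The penalty is a constant minus a sum of terms, each depending on a single $k_r$. It therefore satisfies the inequality with equality. ∎

## G Proof of Proposition 2

We use the following result (Grötschel, Lovász and Schrijver 1988; Schrijver 2000). A rational submodular function on the order ideals of a given finite poset can be minimized, using an evaluation oracle, in time polynomial in the size of the poset and the bit length of the values.

Fix $(s,a,b)$ with $a\le s$, $b\le m-s$ and $g(m-a-b)<\infty$. The numbers $k_r-r$ for $r\le a$ form an arbitrary non-decreasing sequence in $\{0,\dots,s-a\}$. Such sequences correspond to the order ideals of an $a\times(s-a)$ grid, with $\wedge$ and $\vee$ becoming intersection and union. The second block of (6) corresponds in the same way to a $b\times(m-s-b)$ grid.

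By Lemma 4, $\mathcal R$ is submodular on the order ideals of the disjoint union of these grids. It can be evaluated exactly in polynomial time, by computing the distributions of FP and FN in each component through convolution. We minimize it for every triple and keep the best result, which is optimal by Lemma 3.

It remains to check that (5) has diminishing increments when $\alpha\ge\tau$ and $\beta\ge\nu$. If $\tau a+\nu b=0$, the loss is the indicator of $v+w>0$, whose second differences are $0$ or $-1$. Otherwise $\varphi_{a,b}=1-C/D$ on $[0,a]\times[0,b]$, where

$$C=\tau(a-v)+\nu(b-w)\ge0,\qquad D=\tau a+\nu b+(\alpha-\tau)v+(\beta-\nu)w>0 .$$

For $x,y\in\{v,w\}$, with subscripts denoting partial derivatives,

$$\partial_x\partial_y\varphi_{a,b}=\frac{C_xD_y+C_yD_x}{D^2}-\frac{2\,C\,D_xD_y}{D^3}. \tag{9}$$

The derivatives of $C$ are non-positive and those of $D$ are non-negative. Hence (9) is non-positive, and so are the second differences. ∎

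## H Proof of Proposition 3

Replacing $Y_i$ by $1-Y_{m+1-i}$ preserves ordered mixtures and independence, and exchanges the roles of $(\alpha,\tau)$ and $(\beta,\nu)$. After scaling, we may thus assume $\alpha<\tau=1$. Put $\gamma=1-\alpha\in(0,1)$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the loss.

We reduce from the following problem.

> **(S)** Given integers $0\le x_{z1}\le\dots\le x_{zn}$ and $T_z\ge0$ for $z\in[H]$, and an integer $2\le k\le n$, is there a set $I\subseteq[n]$ of size $k$ such that $X_z(I):=\sum_{i\in I}x_{zi}$ equals $T_z$ for all $z$?

**Construction.** Let $m=n+2$, and let $M$ be the maximum of $m$, $H$, all $x_{zi}$ and all $T_z$. For a sufficiently small rational constant $\zeta>0$, put

$$q=\zeta M^{-7},\qquad \eta=q^3,\qquad q_0=(1-\gamma/2)\,q+\lambda q^2,$$

where $\lambda=O(1)$ is chosen in Step 1.

The labels are two *anchors* followed by $n$ *items*. There are $H$ components of equal weight. In component $z$, each anchor is irrelevant with probability $q_0$, and item $i$ is irrelevant with probability $q+\eta x_{zi}$. For small $\zeta$, we have $0<q_0<q$, and all these probabilities are at most $1/2$. This is an ordered mixture. Abstaining on an anchor costs $1$, and the item costs are chosen in Step 2.

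Call a prediction *regular* if $N=\emptyset$ and $P$ consists of both anchors and a set $I$ of items. With $a=|I|+2$ and $v$ false positives, its loss is

$$\varphi_a(v)=\frac{\alpha v}{a-\gamma v}.$$

Let $G_a$ be the corresponding function $G$ of Section F. Since $0\le\varphi_a\le1$, its partial derivatives of order $r$ are at most $2^r$ in absolute value. For a displacement of $\ell_1$-norm $t\le1$ within the unit cube, its second-order Taylor expansion therefore has error at most

$$\sum_{r\ge3}\frac{(2t)^r}{r!}=O(t^3). \tag{10}$$

**Step 1: forcing the number of items.** Let $\Lambda(a)=G_a(q_0,q_0,q,\dots,q)$ for $2\le a\le m$. We choose $\lambda$ so that $\Lambda$ has a strict minimum at $a^*=k+2$.

The first two elementary symmetric polynomials of the arguments satisfy

$$\sigma_1=(a-\gamma)q+2\lambda q^2,\qquad 2\sigma_2=\big[(a-1)(a-2\gamma)+\gamma^2/2\big]q^2+O(mq^3).$$

In the expansion of $G_a$ at zero, the coefficients of $\sigma_1$ and $\sigma_2$ are

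$$\varphi_a(1)=\frac{\alpha}{a-\gamma},\qquad \varphi_a(2)-2\varphi_a(1)=\frac{2\alpha\gamma}{(a-\gamma)(a-2\gamma)}.$$

Write $\xi=1/(a-\gamma)\in(0,1)$ and $\chi(\xi)=\xi^2/(1-\gamma\xi)$. Then $(a-1)\xi=1-\alpha\xi$ and $\xi/(a-2\gamma)=\chi(\xi)$. With (10), this gives

$$\Lambda(a)=\alpha q+\alpha q^2\Big[\gamma+(2\lambda-\alpha\gamma)\,\xi+\frac{\gamma^3}2\chi(\xi)\Big]+O(m^3q^3).$$

Put $\xi^*=1/(a^*-\gamma)$ and define $\lambda$ by

$$2\lambda=\alpha\gamma-\frac{\gamma^3}2\chi'(\xi^*).$$

This number is rational and bounded in terms of $\gamma$. The bracket now has derivative zero at $\xi^*$. Since $\chi(\xi)=\sum_{r\ge0}\gamma^r\xi^{r+2}$, we have $\chi''\ge2$ on $[0,1]$. Thus the bracket exceeds its value at $\xi^*$ by at least $\gamma^3(\xi-\xi^*)^2/2$.

For $a\ne a^*$, we have $|\xi-\xi^*|\ge m^{-2}$. Also, $m^3q^3\le\zeta q^2/m^4$. For small $\zeta$, we conclude that

$$\Lambda(a)\ge\Lambda(a^*)+\frac{\alpha\gamma^3q^2}{4m^4}\quad(a\ne a^*),\qquad\Lambda(a^*)=O(q). \tag{11}$$

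**Step 2: encoding the sums.** Consider $G_{a^*}$ at the point $(q_0,q_0,q,\dots,q)$. Let $D_1$ be its derivative in one item coordinate, and $D_2$ its mixed derivative in two item coordinates. By symmetry, the choice of items does not matter. Both numbers are rational and can be computed by convolution.

On $[0,a]$, we have $\varphi_a'\ge\alpha/a$ and $\varphi_a''\ge2\alpha\gamma/a^2$. Hence

$$\alpha/m\le D_1\le1,\qquad 2\alpha\gamma/m^2\le D_2\le2 .$$

Give item $i$ the cost

$$c_i=\frac1H\sum_{z=1}^H\Big[\eta D_1x_{zi}+\frac{\eta^2D_2}2\big(2T_zx_{zi}-x_{zi}^2\big)\Big].$$

As $\eta M\le\alpha/m$ for small $\zeta$, we have $0\le c_i=O(\eta M)$.

Take a regular prediction with $|I|=k$. By (10), its expected loss in component $z$ is

$$\Lambda(a^*)+\eta D_1X_z(I)+\frac{\eta^2D_2}2\Big(X_z(I)^2-\sum_{i\in I}x_{zi}^2\Big)+O(\eta^3M^6).$$

Average over $z$ and add the costs of the items outside $I$. The resulting risk is

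$$V+\Gamma\sum_{z=1}^H\big(X_z(I)-T_z\big)^2+O(\eta^3M^6), \tag{12}$$

where

$$\Gamma=\frac{\eta^2D_2}{2H}=\Omega(\eta^2M^{-3}),\qquad V=\Lambda(a^*)+\sum_{\text{items }i}c_i-\Gamma\sum_zT_z^2 .$$

Since $\eta=\zeta^3M^{-21}$, the error in (12) is at most $\Gamma/4$ in absolute value for small $\zeta$.

**Step 3: excluding other predictions.** We have $V+\Gamma\le\Lambda(a^*)+O(q^3M^2)=O(q)$. For small $\zeta$, every prediction not covered by (12) has risk at least $V+\Gamma$:

- A regular prediction with $|I|\ne k$ has risk at least $\Lambda(|I|+2)$, because $G_a$ is non-decreasing and costs are non-negative. Now use (11) and $q^3M^2\le\zeta q^2/m^4$.
- A prediction that abstains on an anchor has risk at least $1$.
- A prediction with $N\ne\emptyset$ makes a false negative with probability at least $1/2$. The denominator in (5) is $O(m)$, so its risk is $\Omega(1/m)$.

Thus a prediction has risk at most $V+\Gamma/4$ if it is regular and its item set solves (S). Every other prediction has risk at least $V+3\Gamma/4$. Whenever (S) has a solution, any prediction within $\Gamma/4$ of the optimum reveals one. The construction takes polynomial time and uses numbers of polynomial bit length.

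**Step 4: conclusion.** For $H=1$, the labels are independent and (S) is Subset Sum with prescribed cardinality. This problem is NP-hard, as one sees by padding a Subset Sum instance with zeros. This proves the first claim.

For the second claim, take an instance of the NP-complete problem Exact Cover by 3-Sets, with $3k$ elements and $n\ge k\ge2$ sets. Let $b_{zi}=1$ if set $i$ contains element $z$, and $b_{zi}=0$ otherwise. For an integer $T$, form the rows $x_{zi}=i+b_{zi}$ with targets $T+1$. Add one more row $(1,\dots,n)$ with target $T$. All rows are non-decreasing.

An exact cover exists if and only if this instance of (S) is solvable for some $T\in[n^2]$. In each of these instances, $M$ and hence $1/\Gamma$ are polynomially bounded. Running a fully polynomial scheme on each with $\varepsilon=\Gamma/4$ would decide Exact Cover in polynomial time. ∎

## I Proof of Proposition 4

By Lemma 3, it suffices to treat each feasible triple $(s,a,b)$ separately. If $\alpha\ge\tau$ and $\beta\ge\nu$, Proposition 2 applies.

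Suppose that $\alpha<\tau$. We construct a short list of candidates for $P$. If $a=0$, the only candidate is the empty set. For $a\ge1$, the denominator $D$ of (5) is at least $\alpha a$ on $[0,a]\times[0,b]$. With $C$ as in Section G,

$$0\le\partial_v\varphi_{a,b}=\frac{\alpha C+\tau(D-C)}{D^2}\le\frac{\tau}{\alpha a}. \tag{13}$$

Let $L=\lceil2\tau/(\alpha\varepsilon)\rceil$ and $\theta=\lfloor a/L\rfloor+1$. The *signature* of $P=\{k_1<\dots<k_a\}\subseteq[s]$ is the tuple $(k_\theta,k_{2\theta},\dots)$. It has fewer than $L$ entries.

For each feasible signature, keep one set of size $a$ with that signature and maximal total cost $\sum_{i\in P}c_i$. The signature determines how many labels lie in each gap, so this set is found by taking the costliest labels in every gap. There are at most $m^L$ candidates.

Let $P'=\{k'_1<\dots<k'_a\}$ be the candidate with the same signature as $P$. Replacing $P$ by $P'$ does not increase the penalty. For $1\le r\le a-\theta+1$, the interval $[r,r+\theta-1]$ contains a multiple of $\theta$, at which the two sequences agree. Hence

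$$k'_r\le k_{r+\theta-1}.$$

In each component, we can therefore couple the errors so that, for all these $r$, an error at $k'_r$ implies an error at $k_{r+\theta-1}$. Under this coupling,

$$\mathrm{FP}(P')\le\mathrm{FP}(P)+\theta-1\le\mathrm{FP}(P)+a/L .$$

The errors on $N$ are independent of both and are kept unchanged. By (13), the replacement increases the risk by at most $\tau/(\alpha L)\le\varepsilon/2$, whatever $N$ is.

If also $\beta<\nu$, construct the analogous list for $N$ and evaluate all pairs. The best pair is within $\varepsilon$ of the optimum.

If instead $\beta\ge\nu$, minimize exactly over $N$ for each candidate $P$. With $P$ fixed, the proofs of Lemma 4 and Proposition 2 need only $\Delta_w^2\varphi_{a,b}\le0$. If $\tau a+\nu b>0$, then $D>0$ and this follows from (9) with $x=y=w$. Otherwise the loss is the indicator treated in Section G.

The remaining case, $\alpha\ge\tau$ and $\beta<\nu$, is symmetric. In every case, we perform $m^{O(1/\varepsilon)}$ polynomial-time computations. ∎
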